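# Fixed-rate stabilization of a scalar system with an unbounded random gain: a one-step analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the scalar system $X_{n+1}=A_nX_n+W_n-U_n$, started at zero, with i.i.d. gains and disturbances of possibly unbounded support. Kostina, Peres, Ranade and Sellke showed that a fixed, finite number of bits per step keeps the second moment of the state bounded, provided that the gain has variance less than one and that the gain and disturbance have finite $(4+\epsilon)$-th moments. We give a short, self-contained proof of their theorem. It rests on one pathwise inequality for a potential of the kind introduced by Nair and Evans, and it uses no stopping times or tail estimates. The proof needs only fourth moments. After a change of exponent, $(2+\epsilon)$-th moments suffice.

## 1. Introduction

A controller that receives finitely many bits per step can resolve only a bounded range of states at each step. If the gain of the plant is random and unbounded, the state may overshoot that range by an arbitrarily large factor. This paper concerns stabilization in the presence of such overshoots, for the system

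$$X_{n+1}=A_nX_n+W_n-U_n,\qquad X_0=0. \tag{1}$$

The pairs $(A_n,W_n)$ of gains and disturbances are i.i.d. with a known law. An encoder observes the scalar state $X_n$ and sends $R$ bits at each step. The controller computes $U_n$ from the bits received so far.

Write $\mu_A$ and $\sigma_A^2$ for the mean and variance of $A_0$. When the disturbance is nondegenerate and independent of the gain, even a controller that sees the state exactly needs $\sigma_A<1$ to keep the second moment bounded [3]. Under this standing condition, Kostina, Peres, Ranade and Sellke [1, Theorem 1.1] proved that a finite rate suffices if $A_0$ and $W_0$ have finite $(4+\epsilon)$-th moments. We prove the following statement, which contains theirs.

**Theorem 1.1.** *Suppose that $\sigma_A<1$ and that $A_0$ and $W_0$ have finite fourth moments. Then there are $R\in\mathbb N$ and a strategy using $R$ bits per step under which the system (1) satisfies*

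$$\sup_{n\ge 0}\mathbb E[X_n^2]<\infty .$$

The same argument gives a stronger result.

**Theorem 1.2.** *The conclusion of Theorem 1.1 holds if $\sigma_A<1$ and $A_0$ and $W_0$ have finite $(2+\epsilon)$-th moments for some $\epsilon>0$.*

### A. Strategy overview

The encoder and controller share a scale $S_n$ and a large integer $N$. The state is quantized with step $S_n/N$ on the range $[-NS_n,NS_n]$. The next scale is one plus the magnitude of the quantized state.

The analysis follows the quantity $\max(S_n,X_n^2/S_n)/N$, which bounds the quantization error whether or not the state is in range. When the state is out of range, the scale grows by a factor of at least $N$. For large $N$, this outweighs the growth of $X_n^2$ on average. The quantity can therefore be controlled one step at a time, and we never need to know how long the state stays out of range.

### B. Related work

Data-rate theorems for known plants go back to work such as [4], [5]. Uncertain gains of bounded support were treated in [6], [7], and unbounded gains with variable-rate codes in [8]. Zooming quantizers are due to Brockett and Liberzon [9]. For known gains and unbounded disturbances, they were analyzed at fixed rate in [10], [11].

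The closest work is [1], together with its journal version [2]; our detailed comparisons refer to [1]. That proof divides time into rounds of random length and freezes the state at a target time. It then builds a dominating sequence that looks ahead to the end of the current round, and estimates the tail of the round length. Our strategy is a streamlined form of the one in [1], where the scale already follows the quantized state in normal mode and grows geometrically in emergency mode. The analysis below replaces the rounds, the frozen process, the look-ahead and the tail estimate.

The form of our potential comes from Nair and Evans [12]. For plants with known dynamics, they controlled the error of a nonuniform quantizer at scale $L$ through the functional $\mathbb E[L^2+|X|^{2+\epsilon}L^{-\epsilon}]$. Minero, Franceschetti, Dey and Nair [13] carried this method over to time-varying channels. Our contribution is to observe that a potential of this form obeys a simple pathwise recursion for a uniform quantizer whose scale follows the state, even when the gain is random. No result from these papers is used in our proofs.

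## 2. Setup

At time $n$, the encoder sees $X_n$ and sends one of at most $2^R$ symbols. The controller then chooses $U_n$ as a function of the symbols sent up to and including time $n$. Finally, $(A_n,W_n)$ is drawn independently of the past, and (1) determines $X_{n+1}$.

We assume $\sigma_A<1$ throughout. We do not need $W_n$ to be centered or independent of $A_n$. For a random variable $Y$, we write $\|Y\|=(\mathbb E[Y^2])^{1/2}$.

## 3. Description of the Strategy

Fix a positive integer $N$, to be chosen in (9), and let $S_0=1$. At time $n$ the encoder sends the integer

$$J_n=\operatorname{sgn}(X_n)\,\min\left(\left\lceil \frac{N|X_n|}{S_n}\right\rceil,\;N^2\right). \tag{2}$$

Both parties then compute

$$\hat X_n=\frac{J_nS_n}{N},\qquad U_n=\mu_A\hat X_n,\qquad S_{n+1}=1+|\hat X_n|. \tag{3}$$

There are $2N^2+1$ possible symbols, so the rate is $R=\lceil\log_2(2N^2+1)\rceil$. The two modes of [1] correspond to the two branches of the minimum in (2).

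**Case 1 (normal mode): $|X_n|\le NS_n$.** The state is rounded away from zero to a multiple of $S_n/N$. Hence

$$|X_n-\hat X_n|\le S_n/N,\qquad S_{n+1}\ge |X_n|. \tag{4}$$

**Case 2 (emergency mode): $|X_n|>NS_n$.** The quantizer saturates at $\hat X_n=\operatorname{sgn}(X_n)NS_n$. Hence

$$|X_n-\hat X_n|\le |X_n|,\qquad S_{n+1}\ge NS_n. \tag{5}$$

## 4. Preparations for Analysis

**Definition 1.** The *potential* at time $n$ is

$$D_n=\frac{\max(|X_n|,S_n)^2}{NS_n}.$$

The next proposition is the only step in the proof of Theorem 1.1 that distinguishes between the modes.

**Proposition 4.1.** *On every sample path,*

$$|X_n-\hat X_n|\le D_n\qquad\text{and}\qquad \frac{X_n^2}{S_{n+1}}\le |X_n|+D_n. \tag{6}$$

*Proof.* In Case 1, (4) gives $|X_n-\hat X_n|\le S_n/N\le D_n$ and $X_n^2/S_{n+1}\le|X_n|$. In Case 2, we have $D_n=X_n^2/(NS_n)\ge|X_n|$, so (5) shows that both left-hand sides in (6) are at most $D_n$. $\square$

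## 5. Analysis of the Algorithm

Let $B_n=1+|\mu_A|+|A_n|+|W_n|$. The following lemma bounds the potential one step ahead.

**Lemma 5.1.** *On every sample path,*

$$D_{n+1}\le \frac{B_n^2}{N}\,\bigl(1+|X_n|+D_n\bigr).$$

We first deduce the theorem, and then prove the lemma.

### A. Proof of Theorem 1.1

Put $b=\|B_0^2\|$. This number is finite by the fourth-moment assumption, and it does not depend on $N$.

The pair $(A_n,W_n)$ is independent of $(X_n,D_n)$. Since

$$X_{n+1}=(A_n-\mu_A)X_n+\mu_A(X_n-\hat X_n)+W_n,$$

the triangle inequality and (6) give

$$\|X_{n+1}\|\le\sigma_A\|X_n\|+|\mu_A|\,\|D_n\|+\|W_0\|. \tag{7}$$

In the same way, Lemma 5.1 gives

$$\|D_{n+1}\|\le\frac bN\bigl(1+\|X_n\|+\|D_n\|\bigr). \tag{8}$$

Let $K=1+2|\mu_A|$, and choose $N$ so large that

$$\frac{Kb}{N}\le\frac{1-\sigma_A}{2}. \tag{9}$$

Set $v_n=\|X_n\|+K\|D_n\|$. Adding $K$ times (8) to (7), we obtain

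$$v_{n+1}\le\frac{1+\sigma_A}{2}\,\|X_n\|+\frac K2\,\|D_n\|+\|W_0\|+\frac12\;\le\;\frac{1+\sigma_A}{2}\,v_n+\|W_0\|+\frac12 .$$

Since $b\ge1$, we have $v_0=K/N\le\frac12$. By induction,

$$\|X_n\|\le v_n\le\frac{1+2\|W_0\|}{1-\sigma_A}\qquad\text{for all } n\ge0. \qquad\square$$

### B. Proof of Lemma 5.1

Let $Z_n=\max(|X_n|,S_{n+1})$. By (3) and (6), both $S_{n+1}=1+|\hat X_n|$ and $X_n^2/S_{n+1}$ are at most $1+|X_n|+D_n$. In other words,

$$\frac{Z_n^2}{S_{n+1}}\le 1+|X_n|+D_n. \tag{10}$$

Each of $|X_n|$, $|\hat X_n|$ and $1$ is at most $Z_n$, so $|X_{n+1}|=|A_nX_n+W_n-\mu_A\hat X_n|\le B_nZ_n$. Also $S_{n+1}\le Z_n\le B_nZ_n$. Thus

$$\max(|X_{n+1}|,S_{n+1})\le B_nZ_n. \tag{11}$$

Squaring (11), dividing by $NS_{n+1}$ and applying (10) proves the lemma. $\square$

This completes the proof of Theorem 1.1.

**Remark 5.2.** The initial condition enters only through $v_0$. The second moment therefore stays bounded for any $X_0$ that has a finite fourth moment and is independent of the gains and disturbances.

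### C. Proof of Theorem 1.2

Choose a positive integer $k$ with $2/k\le\epsilon$, and put $\theta=1/k$. Replace the cap $N^2$ in (2) by $N^{k+1}$, and keep (3). The quantizer now has range $[-N^kS_n,N^kS_n]$ and uses $2N^{k+1}+1$ symbols. Redefine

$$D_n=\frac{\max(|X_n|,S_n)^{1+\theta}}{NS_n^{\theta}}.$$

The analogue of (6) is

$$|X_n-\hat X_n|\le D_n\qquad\text{and}\qquad\frac{|X_n|^{1+\theta}}{S_{n+1}^{\theta}}\le|X_n|+D_n. \tag{12}$$

If $|X_n|\le N^kS_n$, then (4) holds and gives (12). Otherwise, both $|X_n|^\theta$ and $S_{n+1}^\theta$ are at least $NS_n^\theta$, and $|X_n-\hat X_n|\le|X_n|$. Both left-hand sides in (12) are then at most $|X_n|^{1+\theta}/(NS_n^\theta)=D_n$.

By (3) and (12), the variable $Z_n=\max(|X_n|,S_{n+1})$ satisfies

$$\frac{Z_n^{1+\theta}}{S_{n+1}^\theta}=\max\left(\frac{|X_n|^{1+\theta}}{S_{n+1}^{\theta}},\,S_{n+1}\right)\le1+|X_n|+D_n .$$

Inequality (11) is unchanged. Raising it to the power $1+\theta$ and dividing by $NS_{n+1}^\theta$ gives

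$$D_{n+1}\le\frac{B_n^{1+\theta}}{N}\bigl(1+|X_n|+D_n\bigr).$$

Hence (7) and (8) hold with $b=\|B_0^{1+\theta}\|$, which is finite because $2+2\theta\le2+\epsilon$. We still have $D_0=1/N$, so the rest of Section 5.A applies word for word. $\square$

## 6. Conclusion and Future Work

When the gain has variance less than one and the gain and disturbance have finite $(2+\epsilon)$-th moments, fixed-rate stabilization of (1) reduces to the two linear inequalities (7) and (8). The rate obtained from (9) is explicit, but we have not optimized it. Our argument does not determine the smallest stabilizing rate, and closing the gap to the converse bound of [8], a problem raised in [1], would require a finer analysis.
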